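\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Ex}{\mathsf{Ex}}

\title{A decidable class of normal programs with\\ function symbols and unrestricted odd-cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main decidable classes of answer set programs with infinite stable models either restrict odd-cycles, like finitary and FP2 programs, or have tree-shaped models, like FDNC, bidirectional and guarded programs. We present a class that needs neither restriction. A normal rule is \emph{untangled} if no variable occurs twice in the same atom and a graph recording how its atoms and terms share arguments is a forest. Predicates and function symbols may have any arity, and there is no further condition on recursion, local variables or negation. We prove that every consistent untangled program has a stable model recognized by a tree automaton with exponentially many states. For these programs, consistency and credulous reasoning with arbitrary existential goals are NEXPTIME-complete, and skeptical reasoning with untangled goals is co-NEXPTIME-complete. This extends the theorem of Charatonik and Pacholski on set constraints with projections to recursive definitions under the stable model semantics. Decidability is lost if we add disjunction or any one of three simple forms of recursion on binary predicates.
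\end{abstract}

\noindent\textbf{Keywords:} Answer set programming with function symbols, Odd-cycles, Tree automata, Set constraints.

\section{Introduction}

Function symbols let answer set programs describe recursive data such as trees and formulae. They also make the existence of a stable model $\Sigma^1_1$-complete \cite{MNR,GCH}. Three approaches have been used to recover decidability. Finitely-ground and argument restricted programs keep all stable models finite \cite{CCIL,LL}. Finitary programs \cite{Bon} and the FP2 programs of Baselice and Bonatti \cite{BB} admit infinite stable models, but restrict odd-cycles so that a query can be answered from a finite part of the program. As a result they cannot impose a constraint on all members of an infinite set. FDNC, bidirectional and guarded programs \cite{FDNC,BD,GHKL} admit such constraints, but rely on a tree-model property.

Baselice and Bonatti compare the last two approaches and leave their integration, aimed at a more general treatment of odd-cycles, as an open issue. The gap is visible in a single rule of their program for propositional formulae:
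\[ s(\mathit{and}(X,Y)) \leftarrow s(X),\ s(Y). \]
This rule links every pair of terms, so the ground program is far from being a tree. If we add a denial ranging over infinitely many formulae, the program is not finitary either.

In this paper we show that such programs can be handled. We introduce \emph{untangled} programs, defined by a polynomial time test on each rule. Their rules may build and decompose terms, guess relations over the whole Herbrand universe, recurse through the guessed relations, and create infinitely many odd-cycles. Our main result (Theorem~\ref{thm:main}) is that a consistent untangled normal program has a \emph{regular} stable model of exponential size, and that consistency is NEXPTIME-complete. The same holds for credulous reasoning with arbitrary existential goals. Untangled programs without positive recursion already express set constraints with projections \cite{CP}. The new difficulty is to combine the counting phenomena of set constraints with the requirement that every true atom have a finite derivation.

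After the preliminaries, Sec.~\ref{sec:flat} introduces flat programs and a way of copying their models. In Sec.~\ref{sec:anchored} we rebuild a stable model so that its derivations take all their witnesses from a small set of terms. In Sec.~\ref{sec:regular} we make such a model regular and show how to check it. Sec.~\ref{sec:class} defines untangled programs and proves the main theorem. Sec.~\ref{sec:ext} composes them with list processing programs and proves several extensions undecidable. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open problems.

\section{Preliminaries and notation}

A \emph{(normal) program} is a finite set of rules $a\leftarrow L_1,\dots,L_k$, where $a$ is an atom and each literal $L_i$ is an atom $b$ or a negated atom $\naf b$. Rules need not be safe. A \emph{goal} $G$ is a finite, possibly empty, conjunction of literals, and $\exists G$ is its existential closure. The \emph{denial} $\leftarrow G$ abbreviates $x\leftarrow G,\naf x$ for a fresh atom $x$. Every input comes with a finite language, which contains its symbols and at least one constant, and which counts towards its size. The set of ground terms is $T$. An \emph{instance} of a rule is always a ground instance.

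For a set $M$ of ground atoms, the reduct $P^M$ consists of the instances of $P$ whose negative literals are true in $M$, with these literals deleted. $M$ is a \emph{stable model} of $P$ if it is the least model of $P^M$ \cite{GL}, and $P$ is \emph{consistent} if it has a stable model. A sentence is a \emph{credulous} consequence of $P$ if it holds in some stable model, and a \emph{skeptical} one if it holds in all of them. The \emph{dependency graph} has an edge from the head of each instance to each of its body atoms. An \emph{odd-cycle} is a cycle of this graph that passes through negation an odd number of times.

An \emph{automaton} is a finite set $Q$ of states with an operation $f:Q^k\to Q$ for each $k$-ary function symbol $f$, constants included. It evaluates each $t\in T$ to a state $\st(t)$. An interpretation is \emph{regular with $m$ states} if, for some automaton with $m$ states, the truth of $p(t_1,\dots,t_k)$ depends only on $p$ and on $\st(t_1),\dots,\st(t_k)$.

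\section{Flat programs and transfers}\label{sec:flat}

We first work with a normal form.

\begin{definition}
A rule is \emph{flat} if each of its atoms has the form $p(X)$ or $p(f(\vec X))$, where $\vec X$ lists all the variables of the rule, each once, in some order. A flat rule is \emph{inner} if its head has the form $p(f(\vec X))$, and \emph{outer} if its head has the form $p(X)$.
\end{definition}

For example, $p(X)\leftarrow q(f(X,Y)),\naf q(g(Y,X)),r(Y)$ is an outer rule. A flat rule without variables is inner.

Until the end of Sec.~\ref{sec:regular}, $P$ is a flat program, $G$ is a goal with unary predicates, and $n\geq 2$ bounds the size of $P$, $G$ and the language. In particular, $n$ bounds the arities, the number of predicates, the number of variables in a rule, and the number of terms occurring in $G$, subterms included.

We say that the atom $p(t)$ is \emph{on} $t$. A \emph{cell} is a set of at most $n$ ground terms. The \emph{birth cell} of $f(t_1,\dots,t_k)$ is the set $\{t_1,\dots,t_k\}$, and the terms with birth cell $A$ are the \emph{products} of $A$. The cell of an instance $R\theta$ is the set of values of $\theta$ on the variables of $R$. By flatness, each atom of an instance is on a member or on a product of its cell.

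Let $M$ be a stable model of $P$. The \emph{type} of a term $u$ is $\tau(u)=\{p\mid p(u)\in M\}$. A \emph{justification} of $a\in M$ is an instance with head $a$ whose body is true in $M$. We shall obtain new models by letting each cell imitate a cell of $M$.

\begin{definition}
A \emph{transfer} consists of a map $h:T\to T$ and maps $g_A:A\to T$, one for each cell $A$, such that
\begin{enumerate}
\item $\tau(h(t))=\tau(g_A(t))$ for all $t\in A$;
\item $\tau(h(f(t_1,\dots,t_k)))=\tau(f(g_A(t_1),\dots,g_A(t_k)))$ for all products $f(t_1,\dots,t_k)$ of $A$.
\end{enumerate}
It defines the interpretation $M^h=\{p(t)\mid p\in\tau(h(t))\}$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $R\theta$ be an instance with cell $A$. Each atom of $R\theta$ has the same truth value in $M^h$ as the corresponding atom of $R(g_A\circ\theta)$ has in $M$. Hence $M^h$ is a model of $P$, and it is stable if all its atoms are derivable from $P^{M^h}$.
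\end{lemma}

\begin{proof}
Condition 1 covers the atoms on members of $A$, and condition 2 those on products. So $M^h$ satisfies every instance, because $M$ does. A model of $P$ contains the least model of its reduct.
\end{proof}

\section{Anchored stable models}\label{sec:anchored}

To derive an atom on $t$, an outer rule may need other terms as witnesses. Their atoms may need further witnesses, and so on. We show that a small set of witnesses is enough.

\begin{definition}\label{def:anchored}
Let $N\subseteq T$ be finite. An instance with head $p(t)$ is \emph{$N$-local} if its rule is inner or its cell is contained in $N\cup\{t\}$. A stable model $M$ is \emph{anchored at $N$} if
\begin{enumerate}
\item for every subterm $v$ of a member of $N$, the birth cell of $v$ has at most one member outside $N$;
\item every atom of $M$ is derivable from the rules of $P^M$ that come from $N$-local instances.
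\end{enumerate}
We say that $G$ \emph{holds within $N$} if $M\models G\sigma$ for a substitution $\sigma$ with $s\sigma\in N$ for all terms $s$ occurring in $G$.
\end{definition}

\begin{theorem}[Anchoring]\label{thm:anchor}
If some stable model of $P$ satisfies $\exists G$, then $P$ has a stable model that is anchored at a set $N$ of size $2^{O(n)}$ and in which $G$ holds within $N$.
\end{theorem}

The proof takes the rest of this section. The idea is that the first few terms on which a given set of predicates is derived can replace all later witnesses of the same type. There are two obstacles. A cell has only one set of products, so different uses of the same cell may conflict. Moreover, the witnesses are themselves products, and cells have to be set aside to build them.

\subsection{Events and copies}

Fix a stable model $M$ and a grounding substitution $\sigma$ with $M\models G\sigma$. For each $a\in M$ fix a justification whose positive body is derived at an earlier stage than $a$ from $P^M$. Call $a$ inner or outer according to this justification, and let $B_a$ be the cell of the justification.

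An \emph{event} is an element of $T\cup M$. Arrange the events in a sequence of length at most $\omega$, ordered by $<$, in which every term follows its arguments and every atom follows the terms and the positive body atoms of its justification. This is possible because the required precedences form a well-founded, finitely branching relation on a countable set, so each event has finitely many required predecessors.

The \emph{subject} of the events $u$ and $p(u)$ is $u$. The \emph{class} of an event $e$ with subject $u$ is
\[ \big(\tau(u),\ \{p\in\tau(u)\mid p(u)\leq e\}\big). \]
There are at most $3^n$ classes, and different events of the same class have different subjects. Put
\[ K=65\,n^2\,3^n . \]
An event is \emph{early} if it is among the first $K$ events of its class, and \emph{late} otherwise. For a term $u\leq e$, let $e|u$ be the last event $\leq e$ with subject $u$.

We plan the new model with \emph{formal terms}, which are ground terms over the language extended with a new constant $c_e$ for each event $e$. Let $h_0$ map formal terms to $T$ by replacing each $c_e$ with the subject of $e$.

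\begin{definition}
Let $e$ be an event with subject $f(u_1,\dots,u_k)$, and let $e_j=e|u_j$. The \emph{copy} of $e$ is the formal term
\[
\hat e=\begin{cases}
c_e & \text{if the set $\{e_1,\dots,e_k\}$ contains at least two late events,}\\
f(\hat e_1,\dots,\hat e_k) & \text{otherwise.}
\end{cases}
\]
The \emph{spares} of a late event are the copies of the $K$ early events of its class.
\end{definition}

The recursion is well-founded because $e_j<e$. By induction, $h_0(\hat e)$ is the subject of $e$, so a late event has $K$ distinct spares.

For each variable $X$ of $G$, let $X\hat\sigma$ be the copy of the event $X\sigma$. Define
\[ S=\{\hat e\mid e \text{ is early}\}\ \cup\ \{s\hat\sigma\mid s \text{ is a term occurring in } G\}. \]
Then $|S|\leq 3^nK+n\leq 2\cdot 3^nK$. The definitions give the following property.
\begin{quote}
($*$) The formal terms that are copies or belong to $S$ form a set closed under subterms. Each of them has at most one argument outside $S$, not counting repetitions.
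\end{quote}

Let $u<e$ be a term other than the subject of $e$. A formal term $w$ \emph{stands for $u$ at $e$} if it is the copy of an event $e'\leq e|u$ with the same class as $e|u$. In that case $e'<e$ and $\tau(h_0(w))=\tau(u)$.

An \emph{$e$-placement} of a set $B$ of such terms $u$ is an injection $\iota:B\to S$ where $\iota(u)$ is the copy of $e|u$ if that event is early, and a spare of $e|u$ otherwise. In both cases $\iota(u)$ stands for $u$ at $e$.

\subsection{Reserving cells}

Most terms will take their witnesses from $S$ through placements. A term that occurs in many of the cells already in use may have no free placement left. Such a term keeps copies of its original witnesses, and we must show that this does not propagate too far.

For a formal term $t$ and an outer atom $a\in M$ on $h_0(t)$, let
\[ W(t,a)=\{t\}\cup\{\widehat{a|u}\mid u\in B_a,\ u\neq h_0(t)\}. \]
Note that $h_0$ maps $W(t,a)$ bijectively onto $B_a$. Let $U$ consist of $S$ and finitely many copies. It determines the following objects.
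\begin{itemize}
\item $N$ is the union of $U$ and of all the sets $W(t,a)$ with $t\in U$. Thus $|N|\leq n^2|U|$.
\item $F$ is the set of subterms of the members of $N$.
\item The \emph{reserved cells} are the sets $W(t,a)$ with $t\in U$, and the birth cells of the members of $F$ other than the new constants.
\item The \emph{load} of a formal term is the number of reserved cells containing it.
\end{itemize}

\begin{lemma}\label{lem:load}
$U$ can be chosen so that $|U|\leq 2|S|$ and every term outside $U$ has load at most $4n^2$. For this choice, the number of reserved cells contained in $S$ plus the number of new constants in $F$ is at most $4n^2|S|$.
\end{lemma}

\begin{proof}
Consider any $U$. By ($*$), a member of $F$ has at most one argument outside $S$, which we call its parent. This makes $F$ a forest. A member of $F\setminus N$ lies outside $S$ and is an argument of another member of $F$, so it has a child. Hence there are at most $|N|$ leaves. It follows that there are at most $|N|$ roots, and that $\sum_t\max(d(t)-1,0)\leq|N|$, where $d(t)$ is the number of children of $t$.

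A term $t\notin S$ lies in at most $d(t)$ reserved birth cells. There are at most $n|U|$ cells $W(t,a)$, each with at most $n$ members. Therefore
\begin{equation}\label{eq:load}
\sum_{t\in F\setminus S}\max(\mathrm{load}(t)-1,\,0)\ \leq\ |N|+n^2|U|\ \leq\ 2n^2|U| .
\end{equation}
Start with $U=S$. As long as some $t\in F\setminus U$ has load greater than $4n^2$, add it to $U$. Loads never decrease, so at every step (\ref{eq:load}) gives $4n^2(|U|-|S|)\leq 2n^2|U|$, that is, $|U|\leq 2|S|$. Hence the process stops. Terms outside $F$ have load $0$.

Finally, the new constants and the terms whose birth cell is contained in $S$ are roots. So the number in the statement is at most $n|U|+|N|\leq 4n^2|S|$.
\end{proof}

Fix this $U$, with its $N$ and $F$. We have $|N|\leq 2n^2|S|=2^{O(n)}$.

\begin{lemma}\label{lem:assign}
For each $c_e\in F$ one can choose an $e$-placement $\iota_e$ of the birth cell of the subject of $e$, in such a way that the images of these placements are pairwise distinct and are not reserved.
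\end{lemma}

\begin{proof}
Treat the constants one at a time. The birth cell has two members $u$ for which $e|u$ is late. Place all its other members first. There remain at least $(K-n)^2$ ways of placing these two, which give at least $(K-n)^2/2\geq K^2/8$ different images. By Lemma~\ref{lem:load}, the number of images to be avoided is at most $4n^2|S|\leq 8n^23^nK<K^2/8$.
\end{proof}

We call the image of $\iota_e$ the cell \emph{assigned} to $c_e$.

\subsection{The new model}

We now turn the formal terms of $F$ into members of $T$. If $c_e\in F$ and $e$ has subject $f(u_1,\dots,u_k)$, let
\[ \ev(c_e)=f\big(\ev(\iota_e(u_1)),\dots,\ev(\iota_e(u_k))\big). \]
On the other members of $F$, let $\ev$ commute with function symbols. The value of a copy $\hat e$ is defined from the values of copies of earlier events, so $\ev:F\to T$ is well defined.

The map $\ev$ is injective. Suppose that $\ev(t)=\ev(t')$, and regard the $\iota_e(u_j)$ as the arguments of $c_e$. By induction on the height of $\ev(t)$, the terms $t$ and $t'$ have the same list of arguments. If neither is a new constant, then $t=t'$. If one of them is, then the set of these arguments is an assigned cell, and $t=t'$ by Lemma~\ref{lem:assign}.

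From now on we identify $F$ with its image, which is a subset of $T$ closed under subterms. The birth cell of $c_e$ is then the cell assigned to it. We define a transfer by recursion on height. For $t=f(t_1,\dots,t_k)$ with birth cell $A$, put
\[ h(t)=f(g_A(t_1),\dots,g_A(t_k)). \]
Here $g_A$ is the restriction of $h$ to $A$, unless $A$ is one of the following \emph{exceptional} cells.
\begin{enumerate}
\item[(E1)] If $A$ is assigned to $c_e$, then $g_A=\iota_e^{-1}$.
\item[(E2)] Let $t\in T\setminus U$. Once $h(t)$ is known, choose an $a$-placement of $B_a\setminus\{h(t)\}$ for each outer atom $a\in M$ on $h(t)$. Each spare that we choose must differ from all the other values of the placements made for $t$, and must lie in no reserved cell containing $t$. This excludes at most $n^2+4n^3<K$ candidates. Extend the $a$-placement by $h(t)\mapsto t$, and call its image $W(t,a)$. If a spare was chosen for $a$, then $W(t,a)$ is exceptional and $g_{W(t,a)}$ is the inverse of the extended placement.
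\end{enumerate}
A cell of kind (E1) is contained in $S$. A cell $W(t,a)$ of kind (E2) has $t$ as its only member outside $S$, and it contains a spare that lies in no other $W(t,a')$. So no cell is declared exceptional twice, and a cell $W(t,a)$ for which no spare was chosen is not exceptional. By construction, no reserved cell is exceptional.

It follows by induction on height that $h=h_0$ on $F$. Since placements preserve types, we have defined a transfer. The cell $W(t,a)$ is now defined for all $t\in T$ and all outer atoms $a\in M$ on $h(t)$, and in every case it has the following property.
\begin{quote}
($**$) For $W=W(t,a)$, the map $g_W$ is a bijection onto $B_a$ with $g_W(t)=h(t)$. Every other member $w$ of $W$ belongs to $N$ and stands for $g_W(w)$ at $a$.
\end{quote}
Similarly, if $\hat e\in F$ has birth cell $A$, then every $w\in A$ belongs to $F$ and stands for $g_A(w)$ at $e$.

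Let $L$ be the least model of the rules of $P^{M^h}$ that come from $N$-local instances.

\begin{lemma}\label{lem:founded}
$M^h\subseteq L$.
\end{lemma}

\begin{proof}
Say that $t$ \emph{follows $u$ up to $i$} if $p(t)\in L$ for every atom $p(u)$ among the first $i$ events. We prove two statements by induction on $i$.
\begin{enumerate}
\item[$(\alpha_i)$] If $e$ is among the first $i$ events and $\hat e\in F$, then $p(\hat e)\in L$ for all $p$ in the second component of the class of $e$.
\item[$(\beta_i)$] For every cell $A$, if each member $w$ follows $g_A(w)$ up to $i$, then each product $t$ follows $h(t)$ up to $i$.
\end{enumerate}
Both are trivial for $i=0$. Assume them for $i$, and let $e$ be event number $i+1$. By $(\alpha_i)$,
\begin{equation}\label{eq:stands}
\text{if $w\in F$ stands for $u$ at $e$, then $w$ follows $u$ up to $i+1$.}
\end{equation}

\emph{Proof of $(\beta_{i+1})$.} Suppose that each $w\in A$ follows $g_A(w)$ up to $i+1$. By $(\beta_i)$, each product $t$ of $A$ follows $h(t)$ up to $i$. It remains to show that $p(t)\in L$ when $e=p(h(t))$. Let $R\theta$ be the justification of $e$. Its positive body atoms are among the first $i$ events.

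Suppose that $R$ is inner, with head $p(f(X_1,\dots,X_k))$. Then $t=f(t_1,\dots,t_k)$. Since the $X_j$ are distinct, we may put $X_j\theta'=t_j$. The instance $R\theta'$ has cell $A$, and $g_A\circ\theta'=\theta$. Its negative literals are true in $M^h$ by Lemma~\ref{lem:transfer}. Its positive body is in $L$, because the members and the products of $A$ follow their counterparts up to $i$. So $p(t)\in L$.

Suppose that $R$ is outer. Let $W=W(t,e)$ and $\theta'=g_W^{-1}\circ\theta$. By ($**$), $R\theta'$ is an $N$-local instance with head $p(t)$ and cell $W$. We know that $t$ follows $g_W(t)=h(t)$ up to $i$. By ($**$) and (\ref{eq:stands}), every other $w\in W$ follows $g_W(w)$ up to $i$. Hence $(\beta_i)$ applies to $W$, and $p(t)\in L$ as in the previous case.

\emph{Proof of $(\alpha_{i+1})$.} Let $\hat e\in F$ have birth cell $A$. By (\ref{eq:stands}), each $w\in A$ follows $g_A(w)$ up to $i+1$. By $(\beta_{i+1})$, $\hat e$ follows $h(\hat e)$ up to $i+1$, and $h(\hat e)$ is the subject of $e$. This completes the induction.

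We now show by induction on the height of $t$ that every atom of $M^h$ on $t$ is in $L$. Let $A$ be the birth cell of $t$. For $w\in A$ we have $\tau(g_A(w))=\tau(h(w))$, so by the induction hypothesis $w$ follows $g_A(w)$ up to every $i$. By $(\beta_i)$, $t$ follows $h(t)$ up to every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
By Lemmas~\ref{lem:transfer} and~\ref{lem:founded}, $M^h$ is stable and satisfies condition 2 of Def.~\ref{def:anchored}. Condition 1 follows from ($*$), since $S\subseteq N$ and the assigned cells are contained in $S$. For every term $s$ occurring in $G$ we have $s\hat\sigma\in N$ and $h(s\hat\sigma)=s\sigma$. Hence $G$ holds within $N$.
\end{proof}

\section{Regular stable models}\label{sec:regular}

\subsection{From anchored models to automata}

\begin{theorem}[Regularity]\label{thm:regular}
Let $M$ be a stable model of $P$ anchored at $N$, in which $G$ holds within $N$. Then $\exists G$ holds in a regular stable model of $P$ with $(n(|N|+1))^{O(n)}$ states.
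\end{theorem}

We first construct the automaton. For $a\in M$, let the \emph{rank} $\rk(a)\geq 1$ be the stage at which $a$ is derived from the $N$-local instances. Fix an $N$-local justification of $a$ whose positive body has smaller ranks, and call $a$ inner or outer accordingly. The \emph{phase} of $a$ is the number of atoms of $M$ that are on members of $N$ and have rank at most $\rk(a)$. When we pass from $a$ to a positive body atom of its justification, the phase does not increase. It strictly decreases if $a$ is on a member of $N$.

The \emph{profile} $\pi(u)$ of a term $u\in N$ is $u$ itself. The profile of $u\notin N$ records $\tau(u)$, the phase of each true atom on $u$, which of these atoms are inner, and how their ranks compare with one another. There are at most $|N|+(3n(n|N|+1))^n$ profiles. Each state $q$ will have a representative $\rep(q)\in T$. There are two kinds of states.

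\emph{Explicit states} serve to rebuild the members of $N$. Let $F$ be the set of their subterms. The parent of $v\in F$ is its argument outside $N$, if there is one. For $v\in F\setminus N$, let $\Up(v)$ be the nonempty set of those $w\in N$ from which $v$ is reached by taking parents. If $\Up(v)$ and $\Up(v')$ meet, then $v$ and $v'$ lie on one chain of parents, and one of the two sets contains the other. So there are at most $2|N|$ such sets. Let $v^*$ be the highest term of $F\setminus N$ with the same set $\Up$ and the same profile as $v$. For $v\in N$ let $v^*=v$. The explicit states are the terms $v^*$, and each represents itself.

\emph{Generic states} are the pairs $q=(\pi,D)$, where $\pi$ is the profile of some term and $D$ is a subset of its type. Among the terms $u$ with profile $\pi$, let $\rep(q)$ minimize $\max\{\rk(p(u))\mid p\in D\}$, and let $\mu(q)$ be this minimum (with $\max\emptyset=0$). Intuitively, $D$ lists the predicates whose derivations are currently being forced to terminate.

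The number of states is as claimed. To define $f(q_1,\dots,q_k)$, let $v=f(\rep(q_1),\dots,\rep(q_k))$ and use the first case that applies.
\begin{enumerate}
\item[(T1)] If all the $q_j$ are explicit and $v\in F$, the result is $v^*$.
\item[(T2)] If $\{q_1,\dots,q_k\}$ contains exactly one generic state $q$, and $D=\{p\in\tau(v)\mid\rk(p(v))<\mu(q)\}$ is nonempty, the result is $(\pi(v),D)$.
\item[(T3)] Otherwise the result is $(\pi(v),\tau(v))$.
\end{enumerate}
For $t=f(t_1,\dots,t_k)$ put
\[ h(t)=\rep(\st(t)),\qquad h^-(t)=f(h(t_1),\dots,h(t_k)). \]
These two terms have the same profile. Hence $h$ and its restrictions to cells form a transfer, and $M^h$ is regular. By induction, a term with an explicit state is no higher than that state, so such terms have bounded height.

\begin{lemma}\label{lem:reach}
Every $w\in N$ is the state of some term $\bar w$, and $M^h\models\exists G$.
\end{lemma}

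\begin{proof}
We use induction on the height of $w$. Let $v_0,\dots,v_k=w$ be the chain in which $v_i$ is the parent of $v_{i+1}$ and $v_0$ has no parent. All other arguments of these terms are members of $N$ lower than $w$, so they are reachable states. By (T1), $v_0^*$ is reachable. If $v_i$ is a reachable state and $i<k$, then (T1) shows that $v_{i+1}^*$ is reachable. Each $v_i^*$ is some $v_j$ with $j\geq i$, so we eventually reach $w$.

Let $\sigma$ witness that $G$ holds within $N$, and put $X\sigma'=\overline{X\sigma}$. By (T1) and induction, $\st(s\sigma')=s\sigma$ for all terms $s$ occurring in $G$. Thus $M^h\models G\sigma'$.
\end{proof}

Fix the terms $\bar w$, and let $\bar N$ be the set of them.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
It remains to show that every $a=p(t)\in M^h$ is derivable from $P^{M^h}$. The atom $a$ has two counterparts in $M$, namely $a^+=p(h(t))$ and $a^-=p(h^-(t))$. They have the same phase, which we call the phase of $a$, and they are both inner or both outer. For two atoms $a,b\in M^h$ on the same term,
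\begin{equation}\label{eq:order}
\rk(b^+)<\rk(a^+)\iff\rk(b^-)<\rk(a^-).
\end{equation}

\emph{Choosing justifications.} If the counterparts are inner, let $R\theta$ be the justification of $a^-$, and let $\theta'$ match the head of $R$ with $a$. If they are outer, let $R\theta$ be the justification of $a^+$. In this case put $Y\theta'=t$ if $Y\theta=h(t)$, and $Y\theta'=\overline{Y\theta}$ otherwise, which is possible by $N$-locality. In both cases $h\circ\theta'=\theta$, so $R\theta'$ is a justification of $a$ in $M^h$ by Lemma~\ref{lem:transfer}.

Write $a\to b$ if $b$ is in the positive body of $R\theta'$. The corresponding body atom of $R\theta$ is $b^+$ if $b$ is on a member of the cell of $R\theta'$, and $b^-$ if it is on a product. It suffices to show that there is no infinite $\to$-path, so suppose that there is one.

Phases do not increase along the path, and they decrease after each atom on a member of $\bar N$. After dropping a prefix, we may therefore assume that the path avoids $\bar N$. Say that a cell is \emph{attached to $t$} if $t$ is its only member outside $\bar N$. A step $a\to b$ of the path, with $a$ on $t$, is of one of three kinds:
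\begin{itemize}
\item $b$ is on a term with the same birth cell as $t$, and $\rk(b^-)<\rk(a^-)$;
\item $b$ is on an argument of $t$, and $\rk(b^+)<\rk(a^-)$;
\item $b$ is on a product of a cell attached to $t$, and $\rk(b^-)<\rk(a^+)$.
\end{itemize}
By (\ref{eq:order}), the first kind includes the steps of outer rules that stay on $t$.

Let $[A]$ be the least set that contains the products of the cell $A$ and the products of every cell attached to an element of $[A]$. The path can leave $[A]$ only by a step from a product of $A$ to a member of $A$.

\emph{Claim.} If a segment of the path of positive length stays in $[A]$ and leads from $a$ to $b$, both on products of $A$, then $\rk(b^-)<\rk(a^-)$.

We use induction on the length. A segment of length one is a step of the first kind. If an intermediate atom is on a product of $A$, split the segment there. Otherwise let $a$ be on $t$. The first step $a\to a'$ enters $[A']$ for a cell $A'$ attached to $t$. The terms of $[A']$ are higher than the products of $A$, so the segment must leave $[A']$, and it can do so only by returning to $t$. This is its last step $b'\to b$, with $b'$ on a product of $A'$. By the induction hypothesis,
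\[ \rk(b^+)<\rk(b'^-)\leq\rk(a'^-)<\rk(a^+). \]
Now (\ref{eq:order}) gives the claim.

\emph{Extracting a branch.} Let $A_0$ be the birth cell of a lowest term visited by the path. From that visit on, the path stays in $[A_0]$. By the claim, it has a last atom $a_0=p_0(t_0)$ on a product of $A_0$. It then enters $[A_1]$ for a cell $A_1$ attached to $t_0$, and stays there. Repeating the argument, we obtain atoms $a_i=p_i(t_i)$ such that the birth cell of $t_{i+1}$ is attached to $t_i$ and
\begin{equation}\label{eq:branch}
\rk(a_{i+1}^-)<\rk(a_i^+).
\end{equation}
The heights of the $t_i$ increase. So for all large $i$ the state $q_i=\st(t_i)$ is generic, say $q_i=(\pi_i,D_i)$. It is the only generic state among the arguments of $t_{i+1}$, because the members of $\bar N$ have explicit states.

Whenever $q_{i+1}$ is obtained by (T2), we have $\mu(q_{i+1})<\mu(q_i)$ by the minimality of $\mu(q_{i+1})$. Hence (T3) is used infinitely often, and so $p_i\in D_i$ for some large $i$. Then $\rk(a_i^+)\leq\mu(q_i)$, and (\ref{eq:branch}) gives $\rk(a_{i+1}^-)<\mu(q_i)$. Thus $q_{i+1}$ is obtained by (T2) and $p_{i+1}\in D_{i+1}$. By induction (T3) is never used again, which is a contradiction.
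\end{proof}

\subsection{Checking regular interpretations}

\begin{proposition}\label{prop:check}
Let $M=\{p(t)\mid p\in\lambda(\st(t))\}$ be given by an automaton with state set $Q$ and a labelling $\lambda$ of its states. Whether $M$ is a stable model of $P$ satisfying $\exists G$ can be decided in time $(2^n|Q|)^{O(n)}$.
\end{proposition}

\begin{proof}
Let $L$ be the least model of $P^M$. We consider pairs $x=(q,D)$ of a state and a set of predicates. A term $t$ \emph{realizes} $(q,D)$ if $\st(t)=q$ and $p(t)\in L$ for all $p\in D$. We derive facts of three kinds, with the following meanings.
\begin{itemize}
\item $\Ex(x)$: some term realizes $x$.
\item $\Out(p,x)$: if $t$ realizes $x$, then $p(t)\in L$.
\item $\In(p,f,\vec x)$: if each $t_j$ realizes $x_j$, then $p(f(\vec t\,))\in L$.
\end{itemize}
A map $\gamma$ from the variables of a rule to pairs determines a state for the argument of each of its atoms. It \emph{enables} the rule if the negative literals are true at these states according to $\lambda$, each positive body atom $p(X)$ has $p$ in the second component of $\gamma X$, and $\In(p,f,\gamma\vec X)$ has been derived for each positive body atom $p(f(\vec X))$. Compute the least set of facts closed under the following conditions.
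\begin{enumerate}
\item If $\gamma$ enables a rule with head $p(f(\vec X))$, derive $\In(p,f,\gamma\vec X)$.
\item If $\gamma$ enables a rule with head $p(X)$, and $\Ex(\gamma Y)$ has been derived for all its variables $Y$, derive $\Out(p,\gamma X)$.
\item Let $x_j=(q_j,D_j)$ and $x=(f(\vec q\,),D)$, where $\In(p',f,\vec x)$ has been derived for all $p'\in D$. From $\Out(p,x)$ derive $\In(p,f,\vec x)$. From all the $\Ex(x_j)$ derive $\Ex(x)$.
\end{enumerate}
Each condition is sound for the stated meanings. Define a pair $\xi(t)$ for every term $t=f(t_1,\dots,t_k)$ by
\[ \xi(t)=\big(\st(t),\ \{p\mid \In(p,f,\xi(t_1),\dots,\xi(t_k)) \text{ is derived}\}\big). \]
Let $I$ be the set of atoms $p(t)$ with $p$ in the second component of $\xi(t)$. By induction, $t$ realizes $\xi(t)$ and $\Ex(\xi(t))$ is derived. In particular $I\subseteq L$.

Conversely, suppose that $R\theta$ gives a rule of $P^M$ whose body is in $I$. Then $\xi\circ\theta$ enables $R$. The head of $R\theta$ is in $I$, by condition 1 if $R$ is inner and by conditions 2 and 3 if $R$ is outer. So $I$ is a model of $P^M$, and $I=L$.

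Thus $M$ is stable iff $D=\lambda(q)$ for every value $(q,D)$ of $\xi$. These values are the reachable states of a finite automaton. Finally, $M\models\exists G$ iff $G$ is true under some assignment of reachable states of $Q$ to its variables. There are $(2^n|Q|)^{O(n)}$ facts, maps and assignments to consider, which gives the time bound.
\end{proof}

\section{The class of untangled programs}\label{sec:class}

We now allow nested terms and predicates of any arity. The \emph{expressions} of a rule are its atoms and the terms occurring in them, where syntactically equal expressions count as one. The \emph{bag} of an atom or term $f(t_1,\dots,t_k)$ is the multiset of its arguments.

\begin{definition}[Untangled programs]\label{def:untangled}
The \emph{sharing graph} of a rule is an undirected graph whose vertices are its nonground expressions and their bags (variables have no bag). Each of these expressions is joined to its bag, and each bag to its nonground members. A rule is \emph{untangled} if no variable occurs twice in the same atom and its sharing graph is a forest. An \emph{untangled program} is a normal program whose rules are untangled. A goal $G$ is untangled if $\leftarrow G$ is.
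\end{definition}

Membership can be checked in polynomial time. All ground rules and all flat rules are untangled.

\begin{example}
The following rules are untangled.
\[
\begin{array}{ll}
s(\mathit{and}(X,Y))\leftarrow s(X),s(Y). & s(\mathit{neg}(X))\leftarrow\naf s(X).\\
\mathit{th}(X)\leftarrow\mathit{th}(\mathit{and}(X,Y)). & \leftarrow\mathit{th}(X),\naf s(X).\\
e(X,Y)\leftarrow s(X),s(Y),\naf\bar e(X,Y).\quad & \bar e(X,Y)\leftarrow\naf e(Y,X).\\
r(Z)\leftarrow r(X),e(X,Y),e(Y,\mathit{neg}(Z)). & \mathit{win}(X)\leftarrow e(X,Y),\naf\mathit{win}(Y).
\end{array}
\]
The first line evaluates formulae as in \cite[Fig.~2]{BB}. The second decomposes the members of a possibly infinite theory and requires all of them to be true. The last two lines guess a graph on the true formulae and recurse through it, both positively and through odd-cycles.

On the other hand, $p(f(X),Y)\leftarrow q(X,Y)$ is not untangled. Its sharing graph has the cycle $X$, $\{X\}$, $f(X)$, $\{f(X),Y\}$, $Y$, $\{X,Y\}$.
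\end{example}

\begin{lemma}[Flattening]\label{lem:flatten}
From an untangled program $P$ and a goal $G$ one can compute in polynomial time a flat program $P'$ and a goal $G'$ with unary predicates, such that the stable models of $P'$ correspond bijectively to those of $P$. If $M'$ corresponds to $M$, then $M'\models\exists G'$ iff $M\models\exists G$, and $M$ is regular with $m$ states whenever $M'$ is.
\end{lemma}

\begin{proof}
We first make all predicates unary. Add the rule $\mathit{dom}(f(\vec X))\leftarrow\mathit{dom}(X_1),\dots,\mathit{dom}(X_k)$ for each original function symbol $f$. To the body of each rule of $P$, and to $G$, add $\mathit{dom}(X)$ for each of its variables $X$. Replace each atom $p(t_1,\dots,t_k)$ with $k\neq1$ by $p(\langle t_1,\dots,t_k\rangle)$, using one new tuple symbol for each $k$. The $\mathit{dom}$ atoms confine the variables to the original terms. So the stable models only undergo a renaming of atoms and gain the $\mathit{dom}$ facts. The new goal is $G'$.

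For each ground term $t=f(t_1,\dots,t_k)$ occurring in the program, add the flat rule
\[ \mathit{is}_t(f(\vec Z))\leftarrow\mathit{is}_{t_1}(Z_1),\dots,\mathit{is}_{t_k}(Z_k), \]
so that $\mathit{is}_t$ holds of $t$ only.

Now let $R$ be one of the modified rules of $P$, with head $p(t_0)$. The part of its sharing graph made of terms and their bags is still a forest, because the tuple terms are leaves that take the place of atoms. Add each ground argument of an atom of $R$ as an isolated vertex. Root the components at terms $t_0,t_1,\dots,t_l$. With fresh predicates $a_t$ and $b_B$, replace $R$ by the following flat rules.
\begin{itemize}
\item For each term vertex $t$, a rule with head $a_t(X)$. Its body contains the body literals of $R$ with argument $t$, rewritten with argument $X$; the atom $b_B(X)$ for each child $B$ of $t$; and $\mathit{is}_t(X)$ if $t$ is ground.
\item For each bag $B=\{s_1,\dots,s_k\}$ with parent $t$, a rule with variables $Z_1,\dots,Z_k$. For a neighbour $s$ of $B$, let $s^\circ=Z_j$ if $s=s_j$. Otherwise $s=f(s_{j_1},\dots,s_{j_k})$ for a permutation $j_1,\dots,j_k$, and we let $s^\circ=f(Z_{j_1},\dots,Z_{j_k})$. The head is $b_B(t^\circ)$. The body contains $a_s(s^\circ)$ for each child $s$ of $B$, and $\mathit{is}_{s_j}(Z_j)$ for each ground $s_j$.
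\item The rule $p(X_0)\leftarrow a_{t_0}(X_0),\dots,a_{t_l}(X_l)$.
\end{itemize}
Call an assignment of ground values to the term vertices \emph{coherent} if ground terms denote themselves and the value of each $f(\vec s\,)$ is $f$ applied to the values of $\vec s$. Coherent assignments are exactly those induced by grounding substitutions for $R$. Each coherence condition for a nonground term involves only the neighbours of one bag, and the subtrees below the children of a vertex are disjoint.

Fix the truth values of the literals with old predicates. By induction on the forest, the new rules derive $a_t(u)$ iff the subtree rooted at $t$ has a coherent assignment that maps $t$ to $u$ and satisfies the body literals on its terms. So the last rule yields $p(u)$ iff some instance of $R$ does. The fresh predicates never occur under negation. Hence, for every interpretation of the old predicates, the least models of the two reducts agree on the old predicates, and restriction is a bijection between the stable models.

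Finally, the state of $\langle t_1,\dots,t_k\rangle$ depends only on the states of the $t_j$, which gives the claim on regularity.
\end{proof}

\subsection{Inference in untangled programs}

\begin{theorem}\label{thm:main}
Let $P$ range over untangled programs and $G$ over arbitrary goals, and let $n$ be the size of the input.
\begin{enumerate}
\item If $\exists G$ holds in some stable model of $P$, then it holds in a regular stable model of $P$ with $2^{n^{O(1)}}$ states.
\item Deciding whether $P$ is consistent, and deciding whether $\exists G$ is a credulous consequence of $P$, are NEXPTIME-complete.
\item For untangled goals $G$, deciding whether $\exists G$ is a skeptical consequence of $P$ is co-NEXPTIME-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Point 1 follows from Lemma~\ref{lem:flatten} and Theorems~\ref{thm:anchor} and~\ref{thm:regular}. For the upper bound in point 2, flatten the input, guess a labelled automaton with $2^{n^{O(1)}}$ states, and apply Proposition~\ref{prop:check}. Consistency is the case of the empty goal.

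For hardness we use the NEXPTIME-complete problem of tiling the $2^k\times2^k$ torus, where the first $k$ tiles of the first row are given \cite{BGG}. Use the function symbols $0$ and $s$. By even cycles, each term guesses one tile and $2k$ bits, which name a position. Whether the position of $Y$ is equal to, immediately right of, or immediately above that of $X$ is computed by circuits of polynomial size. Their gates are evaluated by untangled rules of the forms
\[
\begin{array}{ll}
g(X,Y)\leftarrow\mathit{bit}_i(X), & g(X,Y)\leftarrow\mathit{bit}_i(Y),\\
g(X,Y)\leftarrow g_1(X,Y),g_2(X,Y),\qquad & g(X,Y)\leftarrow\naf g_1(X,Y).
\end{array}
\]
The rules $r(X)\leftarrow\mathit{right}(X,Y)$ and $\leftarrow\naf r(X)$, with their vertical analogues, force all positions to be named. Untangled denials require equal tiles at equal positions, compatible tiles at adjacent positions, and the given initial tiles. The program is consistent iff a tiling exists.

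For point 3, $\exists G$ is a skeptical consequence of $P$ iff the untangled program $P\cup\{\leftarrow G\}$ is inconsistent. Conversely, $P$ is inconsistent iff a fresh atom is a skeptical consequence of $P$.
\end{proof}

\section{Extending untangled programs}\label{sec:ext}

The usual definitions of \emph{member}, \emph{append} and \emph{reverse} with an accumulator are not untangled. They can be placed on top of an untangled program, much as FP2 programs are placed on top of argument restricted programs in \cite{BB}. Here the lower program may have infinite stable models. A program is \emph{finitely recursive} if each ground atom reaches finitely many atoms in the dependency graph.

\begin{proposition}
Let $P_1$ be untangled and let $P_2$ be a finitely recursive normal program without odd-cycles, over the same language. Assume that no predicate occurring in $P_1$ occurs in a head of $P_2$. Then it is decidable whether a ground goal $G$ is a credulous, or a skeptical, consequence of $P_1\cup P_2$.
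\end{proposition}

\begin{proof}
Let $V$ be the finite set of atoms reachable from those of $G$ in the dependency graph of $P_2$, including the atoms of $G$. Let $P_V$ consist of the instances of $P_2$ with head in $V$. If $T$ is infinite, finite recursiveness forces every variable of a rule of $P_2$ to occur in its head. So in all cases $P_V$ is finite and computable, and $P_1\cup P_V$ is untangled.

The atoms of $V$, together with all atoms whose predicate occurs in $P_1$, form a splitting set of $P_1\cup P_2$ with bottom $P_1\cup P_V$. Every partial evaluation of the top is finitely recursive and has no odd-cycle, and such programs are consistent \cite{Fages,Bon}. By the splitting theorem \cite{LT}, the stable models of $P_1\cup P_V$ are exactly the restrictions of those of $P_1\cup P_2$ to the splitting set. Now apply Theorem~\ref{thm:main}.
\end{proof}

The layering matters. The three forms below are the recursion schemes of \emph{member}, \emph{append} and \emph{reverse}, stated for words: one argument is consumed, two are consumed together, or one is consumed while the other grows.

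\begin{theorem}\label{thm:recursion}
Fix one of the following forms, where $f$ and $g$ range over unary function symbols:
\[
\text{(i) } p(f(X),Y)\leftarrow q(X,Y);\quad
\text{(ii) } p(f(X),g(Y))\leftarrow q(X,Y);\quad
\text{(iii) } p(f(X),Y)\leftarrow q(X,g(Y)).
\]
Consistency is undecidable for normal programs whose rules are untangled or have this form.
\end{theorem}

\begin{proof}
Encode words by unary function symbols over a constant $0$. Untangled rules without negation define any regular set of words. A Turing machine with a one-way tape halts on the empty input iff it halts on some finite blank tape. In each case we build a program that is inconsistent iff this happens.

For (ii), write a configuration as a word with the state attached to the scanned symbol. The one-step relation on words of equal length is recognized by a finite automaton reading pairs of letters. So a predicate $\mathit{step}$ for it is definable by rules of form (ii) and untangled rules. Add
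\[ c(X)\leftarrow\mathit{initial}(X),\qquad c(Y)\leftarrow c(X),\mathit{step}(X,Y),\qquad\leftarrow c(X),\mathit{halting}(X). \]

For (i), simulate each rule of form (ii) by two rules of form (i) and two untangled swaps $p(X,Y)\leftarrow q(Y,X)$.

For (iii), let $p_{z,a}(X,Y)$ mean that the machine reaches state $z$ scanning $a$, with $X$ on its left (reversed) and $Y$ on its right. A right move is expressed by rules $p_{z',c}(b(X),Y)\leftarrow p_{z,a}(X,c(Y))$, and a left move by such rules between two swaps. An untangled rule gives the initial configurations, with $X=0$ and $Y$ blank. Denials forbid the halting states.
\end{proof}

Def.~\ref{def:untangled} applies unchanged to rules with disjunctive heads. For them, a stable model is a minimal model of its reduct.

\begin{theorem}\label{thm:disj}
Consistency is undecidable for disjunctive programs with untangled rules, even with the function symbols $0$ and $s$ only.
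\end{theorem}

\begin{proof}
Suppose that we are given a finite set of tiles, the horizontally and the vertically incompatible pairs, and the tiles permitted on each of the four sides. It is undecidable whether some square $\{0,\dots,k\}^2$ can be tiled, since such tilings describe the halting computations of Turing machines. The rules
\[
\begin{array}{lll}
\mathit{in}(0). & \mathit{more}(X)\leftarrow\mathit{in}(X),\naf\mathit{last}(X).\quad & \mathit{fin}\leftarrow\mathit{last}(X).\\
\mathit{in}(s(X))\leftarrow\mathit{more}(X).\quad & \mathit{last}(X)\leftarrow\mathit{in}(X),\naf\mathit{more}(X). & \leftarrow\naf\mathit{fin}.
\end{array}
\]
guess $k$. Further untangled normal rules choose exactly one tile atom $t(X,Y)$ for each point of the square and check the sides. For each horizontally incompatible pair $(t,t')$ we use saturation \cite{EG}, with fresh predicates:
\[
\begin{array}{lll}
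\bar a(0).\quad & a(X)\vee\bar a(s(X))\leftarrow\bar a(X),\mathit{more}(X).\quad & w\leftarrow\bar a(X),\mathit{last}(X).\\
\bar b(0). & b(X)\vee\bar b(s(X))\leftarrow\bar b(X),\mathit{more}(X). & b(X)\leftarrow\bar b(X),\mathit{last}(X).\\
 & w\leftarrow a(X),b(Y),\naf t(X,Y). & a'(s(X))\leftarrow a(X).\\
 & w\leftarrow a'(X),b(Y),\naf t'(X,Y). &
\end{array}
\]
We also add $p(X)\leftarrow w$ for each $p\in\{a,a',\bar a,b,\bar b\}$.

Fix $k$ and the tiles. A model of these rules without $w$ contains $a(x)$ and $b(y)$ for some $x<k$ and $y\leq k$, and then $t(x,y)$ and $t'(x+1,y)$ hold. Conversely, such a violation gives a model without $w$: take $a(x)$, $a'(x+1)$, $b(y)$, and the atoms $\bar a(i)$ and $\bar b(j)$ with $i\leq x$ and $j\leq y$. The only model with $w$ contains all the fresh atoms, so it is minimal iff there is no violation.

Add $\leftarrow\naf w$, and treat the vertical pairs symmetrically. By the splitting theorem, the program is consistent iff some square can be tiled.
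\end{proof}

\begin{proposition}
For untangled programs $P$ and arbitrary goals $G$, it is undecidable whether $\exists G$ is a skeptical consequence of $P$.
\end{proposition}

\begin{proof}
Let $P$ choose, for every term $Z$, exactly one atom $\mathit{tile}(Z,t)$, where the constant $t$ is a tile. Add a fact $\mathit{bad}(t,t',t'')$ whenever $t'$ may not be to the right of $t$ or $t''$ may not be above $t$. Let $G$ be
\[ \mathit{tile}(f(X,Y),V),\ \mathit{tile}(f(s(X),Y),V'),\ \mathit{tile}(f(X,s(Y)),V''),\ \mathit{bad}(V,V',V''). \]
A stable model falsifying $\exists G$ gives a tiling of $\mathbb N^2$. Conversely, a tiling gives such a model: choose the tile of $f(x,y)$ according to the numbers of leading symbols $s$ in $x$ and $y$. The existence of a tiling is undecidable \cite{Berger}.
\end{proof}

\section{Related work}\label{sec:related}

\emph{FP2 programs} \cite{BB} bound recursion by norms and exclude odd-cycles. They are incomparable with untangled programs:
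\begin{itemize}
\item Both classes have decidable membership, and admit unsafe rules, arbitrary arities and infinite stable models.
\item Untangled programs admit arbitrary odd-cycles, and an atom may start an infinite path of distinct atoms in the dependency graph.
\item Credulous reasoning with existential goals is decidable for untangled programs and r.e.-complete for FP2.
\item FP2 admits repeated variables and the rules of forms (i) and (ii) in Theorem~\ref{thm:recursion}.
\end{itemize}

\emph{FDNC and bidirectional programs} \cite{FDNC,BD} use unary function symbols. \emph{Guarded existential rules} with stable negation \cite{GHKL} require a body atom that contains all universally quantified variables.
\begin{itemize}
\item None of these formalisms admits the rule $s(\mathit{and}(X,Y))\leftarrow s(X),s(Y)$.
\item Normal rules over atoms $p(c)$, $p(X)$ and $p(f(X))$ with a single variable, which form the core of bidirectional programs, are untangled. Normal FDNC programs become untangled when their rules are instantiated on the pairs $(c,d)$ and $(X,f(X))$, and $r(X,f(X))$ is written $r_f(X)$.
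\item FDNC and bidirectional programs remain decidable with disjunction, in contrast with Theorem~\ref{thm:disj}. Guarded rules may have repeated variables and cyclic bodies.
\end{itemize}

\emph{Set constraints with projections} are the closest decidable formalism without a tree-model property. They are inclusions between expressions built from set variables, Boolean operations, constructors and projections, interpreted over $T$. Charatonik and Pacholski \cite{CP} proved that their satisfiability is NEXPTIME-complete. Such a system is an untangled program: even cycles guess the variables, each compound expression is defined from its immediate subexpressions, and inclusions are denials. These programs have no positive recursion, so a true atom only needs a supporting instance. Theorem~\ref{thm:main} keeps the same complexity when supports must be well-founded, and its proof does not use the result of \cite{CP}. Regular solutions of set constraints without projections are studied in \cite{GTT}.

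Several of our tools have known ancestors. The separation of scarce from abundant types is familiar from set constraints and from the kings of two-variable logic \cite{GKV}. The sets $D$ in generic states adapt the breakpoint construction of Miyano and Hayashi \cite{MH}, and the analysis of returning paths follows the treatment of two-way automata by Vardi \cite{Vardi}. Proposition~\ref{prop:check} is a saturation argument in the style of \cite{FSVY}. The main new step is Theorem~\ref{thm:anchor}, where scarcity is measured along the order of derivation and the witnesses are rebuilt inside the Herbrand universe.

\section{Summary and conclusions}\label{sec:concl}

Untangled normal programs combine function symbols of any arity, infinite stable models and unrestricted odd-cycles, and they need no tree-model property. Each consistent untangled program has a stable model with a finite representation of exponential size, and this yields tight complexity bounds for inference. The restriction to normal rules, the exclusion of the three recursion schemes of Theorem~\ref{thm:recursion}, and the restriction on skeptical goals cannot simply be dropped.

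We have not determined whether the ban on repeated variables is needed for decidability. With the fact $\mathit{eq}(X,X)$ a program can require a type to be realized only once, so transfers that duplicate terms are no longer available. It also remains to replace the guessing of an automaton by a goal-directed procedure, and to find a decidable class containing both untangled and guarded rules.

\end{document}
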